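\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\Err}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\Dir}{\mathcal D}

\title{Average-case complexity of first-order consensus on sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order in the exponent, the smallest average-case error of $t$ rounds of first-order consensus with the normalized Laplacian of a sparse random graph. The size of the graph tends to infinity before $t$. We treat the Erd\H{o}s--R\'enyi giant component, cycles with random shortcuts, and supercritical configuration models with finite mean degree, including power laws. In the last case we require degree two to occur whenever degree one does. If the minimum degree is $k\ge3$, the optimal error is $(k-1)^{-t+o(t)}$. If $k\le2$, it is $\exp(-(4+o(1))\sqrt{\alpha t/\pi})$ for an explicit constant $\alpha$, and a momentum method built from Pollaczek polynomials attains it. The lower bounds include adaptive methods such as conjugate gradients. For $k\le2$ we also show that the best tuned Heavy Ball method needs asymptotically $4/\pi$ times as many rounds, and that Metropolis and similar degree-based weights cannot give an error below $\exp(-C\sqrt t)$.
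\end{abstract}

\section{Introduction}

In the consensus problem, the vertices of a connected graph hold initial values and try to agree on their average by exchanging messages with their neighbors. It is a basic subroutine in distributed estimation \cite{boyd} and decentralized optimization \cite{scaman}. Most algorithms for it are first-order methods: each round applies one fixed local matrix and forms a linear combination with earlier iterates.

The worst-case speed of these methods is set by the spectral gap. In many sparse random networks a vanishing fraction of the vertices determines the gap, which tends to zero as the network grows. We ask how fast a first-order method can reduce the error of a typical agent in such a network.

\subsection{Average-case analysis on random graphs}

Average-case analysis \cite{pedregosa,berthier} uses the whole limiting spectral distribution $\mu$. If $\mu$ is supported on an interval away from zero and has a positive density there, the optimal method approaches the Heavy Ball method \cite{scieur}. If $\mu$ follows a power law at zero, Jacobi polynomials give the optimal polynomial rates \cite{berthier,cunha,velikanov}.

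Nguyen, Rogozin and Gasnikov \cite{nrg} applied this approach to random $k$-regular graphs, where $\mu$ is explicit. They showed that the optimal error and the Heavy Ball error are both $\Theta((k-1)^{-t})$. They left open the corresponding problem for Erd\H{o}s--R\'enyi, scale-free and small-world graphs.

No formula for $\mu$ is known in these models, and $\mu$ can have a dense set of atoms. Non-rigorous calculations for the combinatorial Laplacian \cite{bray,samukhin} predict that the minimum degree governs the lower spectral edge, with a \emph{Lifshitz tail} $\exp(-\mathrm{const}/\sqrt\lambda)$ when that degree is one or two. For Erd\H{o}s--R\'enyi graphs, bounds of this form with unmatched constants were proved in \cite{kkm} (subcritical case) and recently by Heydenreich, M\"uller and Terveer \cite{hmt} (supercritical case). The latter work extends the return probability estimates of \cite{piau,virag}.

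A tail estimate, even a sharp one, does not determine the optimal error. A polynomial of degree $t$ can place its zeros on clusters of eigenvalues, so a lower bound needs information about $\mu$ on intervals shorter than the spacing of these zeros. Supplying this information is the main step of our proof.

\subsection{Contributions}

We answer the question of \cite{nrg} for the normalized Laplacian and the models of Assumption~\ref{as:graph}. Scale-free graphs are represented by configuration models. As in \cite{nrg}, errors are computed from the limiting spectral distribution. Below, $k$ is the minimum degree, and optimality refers to the leading term of the exponent.

\begin{itemize}
\item \textbf{Optimal Error.} For $k\ge3$ the optimal exponential rate is that of the $k$-regular graph, however large the other degrees are. For $k\le2$, which includes the Erd\H{o}s--R\'enyi and small-world models, accuracy $\varepsilon$ takes $(\frac{\pi}{16\alpha}+o(1))\log^2(1/\varepsilon)$ rounds, with $\alpha$ given by \eqref{eq:alpha}.
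\item \textbf{Optimal Method.} For $k\le2$ we give an explicit optimal method with the single parameter $\alpha$. Its momentum is $1-\Theta(t^{-1/2})$. In contrast with the regular case, no Heavy Ball method is optimal.
\item \textbf{Mass of Short Intervals.} We bound the $\mu$-mass of polynomially short intervals from below, with the sharp exponential factor at the edge. For $k\le2$ the argument also excludes linear convergence with Metropolis and similar weights.
\end{itemize}

\section{Consensus Problem}

Let $G$ be a connected graph with $|G|$ vertices, adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_i)$. Coordinates are averaged separately, so we give each agent one real number. Except in Theorem~\ref{th:weights}, we use
\[
L=I-D^{-1/2}AD^{-1/2},
\]
which on a regular graph is the matrix used in \cite{nrg}. A \emph{first-order method} for minimizing $\frac12x^\top Lx$ generates iterates
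\begin{equation}\label{eq:fom}
x_{t+1}\in x_0+\operatorname{span}\{Lx_0,\dots,Lx_t\}.
\end{equation}
The coefficients may depend on $G$ and $x_0$ in any way. The target $x_*$ is the orthogonal projection of $x_0$ on $\ker L=\operatorname{span}(D^{1/2}\mathbf1)$.

Agent $i$ outputs $x_t^{(i)}/\sqrt{d_i}$, and at $x_*$ all outputs agree. To obtain the arithmetic mean of data $y_i$, the agents start from $x_0^{(i)}=\bar d\,y_i/\sqrt{d_i}$, where $\bar d$ is the average degree. Since $d_i\ge1$, the upper bounds below then hold for independent centered data of unit variance, up to the factor $\bar d^{\,2}$.

\section{Polynomial-Based Iterative Methods}

Every method \eqref{eq:fom} satisfies $x_t-x_*=P_t(L)(x_0-x_*)$ for a \emph{residual polynomial} $P_t$, that is, one with $\deg P_t\le t$ and $P_t(0)=1$. Throughout we write
\[
E=1-\lambda=\cos\theta,\qquad \theta\in[0,\pi].
\]

\subsection{Gradient descent with momentum}

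The Heavy Ball method with step size $h>0$ and momentum $m\in(0,1)$ is
\[
x_1=x_0-\tfrac h{1+m}Lx_0,\qquad x_{t+1}=x_t+m(x_t-x_{t-1})-hLx_t.
\]
In terms of the Chebyshev polynomials $T_t$ and $U_t$, its residual polynomial is \cite{berthier,nrg}
\begin{equation}\label{eq:hb}
P_t^{h,m}(\lambda)=m^{t/2}\Big(\frac{2m}{1+m}T_t(\sigma)+\frac{1-m}{1+m}U_t(\sigma)\Big),\qquad \sigma=\sigma(\lambda)=\frac{1+m-h\lambda}{2\sqrt m}.
\end{equation}

\subsection{Pollaczek polynomials}

Fix $b>0$ and define
\begin{equation}\label{eq:poll}
\Lambda_{-1}=0,\quad \Lambda_0=1,\quad \Lambda_{t+1}(E)=\gamma_tE\Lambda_t(E)-\Lambda_{t-1}(E),\qquad \gamma_t=2+\frac b{t+1}.
\end{equation}
These are classical Pollaczek polynomials \cite[Appendix]{szego}. Their orthogonality weight decays like $e^{-\pi b/\theta}$ at the edge, as a Lifshitz tail does. We need the following elementary bounds, proved in Appendix~\ref{app:method}.

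\begin{lemma}\label{lem:poll}
We have $\log\Lambda_t(1)=2\sqrt{bt}+O(\log t)$, and for $0<\theta<\pi$,
\[
|\Lambda_t(\cos\theta)|\le\min\big\{\Lambda_t(1),\ e(t+1)^2e^{\pi b|\cot\theta|/2}\big\}.
\]
\end{lemma}

\section{Framework for average-case analysis}

\subsection{Random graph models}

For a degree distribution $(r_j)$ with finite positive mean, put
\[
p_j=\frac{(j+1)r_{j+1}}{\sum_i ir_i},\qquad f(s)=\sum_{j\ge0}p_js^j,\qquad k=\min\{j\ge1:r_j>0\}.
\]

\begin{assumption}\label{as:graph}
The graph $G=G_n$ is one of the following.
\begin{itemize}
\item[(CM)] The largest component of a configuration model on $n$ vertices whose empirical degree distribution converges to $(r_j)$, together with its mean. We assume $f'(1)\in(1,\infty]$, and $r_2>0$ if $r_1>0$. Edges are counted with multiplicity.
\item[(ER)] The largest component of $G(n,c/n)$ with $c>1$. Here $(r_j)$ is Poisson, $f(s)=e^{c(s-1)}$ and $k=1$.
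\item[(SW)] The union of an $n$-cycle and $G(n,c/n)$ with $c>0$, a Newman--Watts small world \cite{newman}. Here we set $k=2$, $f(s)=se^{c(s-1)}$ and $p_1=e^{-c}$.
\end{itemize}
\end{assumption}

These graphs converge locally in probability to a unimodular rooted tree $(\T,o)$ conditioned to be infinite; see \cite{hofstad,bollobas} for the giant components. In (CM) and (ER), the root has degree distribution $(r_j)$ and all other vertices have offspring distribution $(p_j)$. In (SW), each vertex lies on a two-sided infinite path and sends a Poisson$(c)$ number of new shortcuts to new paths.

Let $\mu_\T$ be the spectral measure of $L$ on $\ell^2(\T)$ at $o$. The limiting spectral distribution is
\[
\mu=\mathbb E\big[\mu_\T\ \big|\ |\T|=\infty\big].
\]
Trees are bipartite, so $\mu$ is invariant under $\lambda\mapsto2-\lambda$.

\subsection{Expected error}

\begin{assumption}\label{as:init}
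The entries of $x_0$ are i.i.d.\ and independent of $G$, with mean zero, variance one and finite fourth moment.
\end{assumption}

Both assumptions are in force from now on. Define
\[
\Err(P)=\int P^2\,d\mu,\qquad \Err_t=\min\{\Err(P):\deg P\le t,\ P(0)=1\}.
\]

\begin{lemma}\label{lem:reduce}
For a fixed polynomial $P$, the error $|G|^{-1}\|P(L)(x_0-x_*)\|^2$ converges to $\Err(P)$ as $n\to\infty$, in probability and in expectation. For fixed $t$, its minimum over residual polynomials of degree at most $t$ converges in probability to $\Err_t$.
\end{lemma}

\begin{proof}
Given $G$, the error has mean $|G|^{-1}(\operatorname{tr}P(L)^2-P(0)^2)$ and variance $O(1/|G|)$. The diagonal entries of $P(L)^2$ are bounded local functions of $G$, so local convergence gives the first claim. By polarization, the error converges as a quadratic form in the $t+1$ coefficients of $P$. The limit is positive definite, because $\mu$ has infinite support by Theorem~\ref{th:mass}. Hence the constrained minima converge.
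\end{proof}

Thus $\Err_t$ is the best limiting error of any method \eqref{eq:fom}, adaptive or not.

\section{Optimal method for sparse random graphs}

\subsection{Spectrum of sparse random graphs}

Suppose first that $k\le2$, and let $z_*=\sup_{0<s\le1}s/f(s)>1$. For $1\le z\le z_*$, let $s(z)$ be the smallest nonnegative solution of $s=zf(s)$, and put $g(z)=zf'(s(z))$. By strict convexity of $f$, we have $s(z)<1$, and $g$ increases from $g(1)\in(0,1)$ to $g(z_*)=1$. Define
\begin{equation}\label{eq:alpha}
\psi_*=\sqrt{\log z_*},\qquad V(\psi)=-\log g(e^{\psi^2}),\qquad \alpha=2k\int_0^{\psi_*}\sqrt{V(\psi)}\,d\psi .
\end{equation}
If $k=2$, then $g(z)=p_1z$ and $\alpha=\pi\log(1/p_1)$. In particular $\alpha=\pi c$ in (SW). In (ER) we have $\psi^2=c-\log c-V-e^{-V}$, and integration by parts gives
\[
\alpha=2\int_0^\infty\big(c-\log c-v^2-e^{-v^2}\big)_+^{1/2}\,dv.
\]

The first theorem bounds the mass near the edge from above. The second shows that, to leading exponential order, this mass is already present in every polynomially short interval.

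\begin{theorem}\label{th:tail}
If $k\le2$, then $\mu([0,1-\cos\theta])\le\exp(-(\alpha-o(1))/\theta)$ as $\theta\downarrow0$.
\end{theorem}

\begin{theorem}\label{th:mass}
Let $\kappa=\max(k,2)$ and $\rho=2\sqrt{\kappa-1}/\kappa$.
\begin{itemize}
\item[(i)] Lebesgue almost every point of $[1-\rho,1+\rho]$ has a neighborhood in which all intervals $I$ satisfy $\mu(I)\ge c_0|I|^C$. The constants $c_0,C>0$ depend on the point.
\item[(ii)] If $k\le2$, there is $\theta_0>0$ with the following property. For every $\gamma>0$, uniformly in $\gamma t^{-1/2}\le\theta\le\theta_0$ and with $\lambda=1-\cos\theta$,
\[
\mu\big([\lambda-2t^{-5},\lambda+2t^{-5}]\big)\ge\exp\big(-\alpha/\theta-o(\sqrt t)\big)\qquad(t\to\infty).
\]
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app:tail} and~\ref{app:mass}.

\subsection{Optimal method}

Matching the Pollaczek weight to the tail of $\mu$ suggests $b=\alpha/\pi$. The residual polynomials $Q_t(\lambda)=\Lambda_t(1-\lambda)/\Lambda_t(1)$ give the following method.

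\begin{algorithm}[H]
\caption{Pollaczek consensus}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0$ and $\alpha$. Put $\gamma_t=2+\frac{\alpha}{\pi(t+1)}$ and $\delta_0=1$.
\State \textbf{Initialize:} $x_1=x_0-Lx_0$
\For{$t=1,2,\dots$}
\State $\delta_t=\big(1-\delta_{t-1}/(\gamma_t\gamma_{t-1})\big)^{-1}$
\State $x_{t+1}=x_t+(\delta_t-1)(x_t-x_{t-1})-\delta_tLx_t$
\EndFor
\end{algorithmic}
\end{algorithm}

It uses neither $n$, nor the spectral gap, nor the final number of rounds. Its momentum is $\delta_t-1=1-(2+o(1))\sqrt{\alpha/(\pi t)}$.

\subsection{Expected errors}

The following three theorems are proved in Appendix~\ref{app:rates}.

\subsubsection{Optimal method}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:graph} and~\ref{as:init}, the following hold as $t\to\infty$.
\begin{itemize}
\item[(a)] If $k\le2$, then
\[
\Err_t=\exp\Big(-(4+o(1))\sqrt{\alpha t/\pi}\Big),
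\]
and the error $\Err(Q_t)$ of Algorithm~\ref{alg} satisfies the same formula.
\item[(b)] If $k\ge3$, then $\Err_t=(k-1)^{-t+o(t)}$. The error of the Heavy Ball method with $m=1/(k-1)$ and $h=k/(k-1)$ satisfies the same formula.
\end{itemize}
\end{theorem}

\subsubsection{Heavy Ball method}

In the next result the parameters may be tuned to the final number of rounds.

\begin{theorem}\label{th:hb}
If $k\le2$, then $\inf_{h>0,\,0<m<1}\Err(P_t^{h,m})=\exp\big(-(2+o(1))\sqrt{\alpha t}\big)$.
\end{theorem}

The best Heavy Ball method therefore needs $(\frac1{4\alpha}+o(1))\log^2(1/\varepsilon)$ rounds for accuracy $\varepsilon$. This is asymptotically $4/\pi$ times the optimum.

\subsubsection{Other gossip matrices}

Let $w$ be a symmetric function with $0<w(i,j)\le C/\max(i,j)$, such as the Metropolis weight $1/(1+\max(i,j))$. The weighted Laplacian $(L^wx)_u=\sum_{v\sim u}w(d_u,d_v)(x_u-x_v)$ is a symmetric gossip matrix with kernel $\operatorname{span}(\mathbf1)$. Define $\Err_t^w$ as $\Err_t$, with $L^w$ in place of $L$.

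\begin{theorem}\label{th:weights}
If $k\le2$, then for every such $w$ there is $C_w$ with $\Err_t^w\ge\exp(-C_w\sqrt t)$ for all large $t$.
\end{theorem}

In particular the limiting measure has infinite support, so Lemma~\ref{lem:reduce} applies to $L^w$ as well.

\section{Conclusions and Future Work}

In the models considered here, the minimum degree decides whether first-order consensus converges linearly in the large-graph limit. When it does not, the optimal exponent and an optimal method are determined by one number, the Lifshitz constant $\alpha$.

Our results take $n\to\infty$ first, and it remains to determine the error when $t$ grows with $n$. For Metropolis weights we have only a lower bound. Preferential attachment graphs are not covered. Finally, the lower bounds concern the class \eqref{eq:fom}. They do not apply to algorithms that change the matrix between rounds or keep separate messages on the edges.

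\newpage
\appendix
\noindent{\Large Supplementary Material}
\medskip

\noindent The positive constants $C$ and $c_0$ may change from line to line.

\section{Derivation of the optimal method}\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:poll}]
By \eqref{eq:poll}, the series $F(w)=\sum_t\Lambda_t(E)w^t$ satisfies $(1-2Ew+w^2)F(w)=1+bE\int_0^wF$. Hence
\[
F(w)=\frac1{1-2Ew+w^2}\exp\Big(bE\int_0^w\frac{dv}{1-2Ev+v^2}\Big).
\]
We have $(1-2Ew+w^2)^{-1}=\sum_jU_j(E)w^j$ and $|U_j(E)|\le U_j(1)$ on $[-1,1]$. Comparing coefficients gives $|\Lambda_t(E)|\le\Lambda_t(1)$.

For $|w|<1$ the integral equals $(\log(1-we^{-i\theta})-\log(1-we^{i\theta}))/(2i\sin\theta)$. Its real part is at most $\pi/(2\sin\theta)$ in absolute value. Cauchy's estimate on $|w|=t/(t+1)$ gives the second bound.

At $E=1$ we have $F(w)=(1-w)^{-2}e^{bw/(1-w)}$, so $\Lambda_t(1)$ is the Laguerre value $L_t^{(1)}(-b)$. Perron's formula \cite[Theorem 8.22.3]{szego} gives, for a real constant $C'$,
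\begin{equation}\label{eq:perron}
\Lambda_t(1)=Ct^{1/4}e^{2\sqrt{bt}}\big(1+C't^{-1/2}+O(t^{-1})\big).\qedhere
\end{equation}
\end{proof}

Put $\delta_t=\gamma_t\Lambda_t(1)/\Lambda_{t+1}(1)$. Then $\delta_0=1$, and for $t\ge1$ the recurrence \eqref{eq:poll} gives
\[
\delta_t-1=\frac{\Lambda_{t-1}(1)}{\Lambda_{t+1}(1)}=\frac{\delta_t\delta_{t-1}}{\gamma_t\gamma_{t-1}},\qquad Q_{t+1}=\delta_t(1-\lambda)Q_t+(1-\delta_t)Q_{t-1}.
\]
This is Algorithm~\ref{alg}. The asymptotics of its momentum follow from \eqref{eq:perron}.

\section{Mass near the edge: proof of Theorem~\ref{th:tail}}\label{app:tail}

As in \cite{virag,hmt}, we remove rare regions that slow the random walk. To keep the constant, we record the profile of a test function on each region.

For finitely supported $\phi$ on an infinite $\T$, put
\[
\Dir(\phi)=\sum_{uv}(\phi(u)-\phi(v))^2,\qquad\|\phi\|^2=\sum_vd_v\phi(v)^2,
\]
where $uv$ runs over the edges. Then $\Dir(\phi)/\|\phi\|^2$ is the Rayleigh quotient of $L$ at $D^{1/2}\phi$. By Cauchy--Schwarz,
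\begin{equation}\label{eq:cs}
\sum_{uv}|\phi(u)^2-\phi(v)^2|\le\sqrt{2\Dir(\phi)}\,\|\phi\|.
\end{equation}

Fix $\epsilon\in(0,1/2)$. Choose $M$ with $(1+\epsilon/2)\log(M+1)+2<(1+\epsilon)(\log M-2)$, and put $K=4M^2/\psi_*^2$. A \emph{trap} is a function $\psi\ge0$ with finite connected support $S$ and $\max\psi=\psi_*$ such that, with $\Sigma=\|\psi\|^2/2$,
\begin{equation}\label{eq:trap}
\Dir(\psi)\le(1+\epsilon)\theta^2\Sigma,\qquad|S|\le K\Sigma,\qquad|\partial S|\le K\theta\Sigma.
\end{equation}
Here $\partial S$ is the edge boundary. Let $Z$ be the union of the supports of all traps.

\paragraph{Step 1: small Rayleigh quotients require traps.}
Let $\phi\ge0$ be nonzero and finitely supported, with $\Dir(\phi)\le(1+\epsilon/2)\frac{\theta^2}2\|\phi\|^2$. For $s>0$ put $S_s=\{\phi>s\}$ and $F_s(a)=\min((a-s)_+,Ms)$. For $a,a'\ge0$,
\[
\int_0^\infty F_s(a)^2\frac{ds}s\ge a^2(\log M-2),\qquad
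\int_0^\infty(F_s(a)-F_s(a'))^2\frac{ds}s\le(a-a')^2\log(M+1).
\]
The first bound comes from $a/M\le s\le a$. The second follows from Cauchy--Schwarz and $F_s'(a)=\mathbf1\{s<a<(M+1)s\}$. Also $\int s|S_s|\,ds\le\|\phi\|^2$, and $\int s|\partial S_s|\,ds\le\theta\|\phi\|^2$ by \eqref{eq:cs}. By the choice of $M$,
\[
\int_0^\infty\Big(\frac2{\theta^2}\Dir(F_s\circ\phi)+s^2|S_s|+\frac{s^2}\theta|\partial S_s|\Big)\frac{ds}s<(1+\epsilon)\int_0^\infty\|F_s\circ\phi\|^2\frac{ds}s.
\]
All terms are additive over the components of $S_s$. So the inequality between the integrands holds for some $s$ and for the restriction $F$ of $F_s\circ\phi$ to one component. Since $\max F\le Ms$, the function $\psi_*F/\max F$ is a trap supported inside the support of $\phi$.

\paragraph{Step 2: reduction to counting.}
Since $\Dir(|\phi|)\le\Dir(\phi)$, Step 1 shows that the quadratic form of $L$ is at least $(1+\epsilon/2)\theta^2/2$ on unit vectors of $\ell^2(\T\setminus Z)$. Let $\mathsf P$ be the spectral projection of $L$ on $[0,\theta^2/2]$. Then $\mathbf1_Z\mathsf P$ has the same kernel as $\mathsf P$. Its polar decomposition gives a partial isometry $J$ with $J^*J=\mathsf P$ and $JJ^*\le\mathbf1_Z$, and $J$ does not depend on the root.

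In this step we condition on $|\T|=\infty$, which preserves unimodularity. The mass transport principle \cite{aldous} gives $\mathbb E\sum_v|J_{vo}|^2=\mathbb E\sum_v|J_{ov}|^2$, and hence the first inequality in
\begin{equation}\label{eq:count}
\mu([0,\theta^2/2])\le\mathbb P(o\in Z)\le\mathbb E\sum_S|S|.
\end{equation}
The sum runs over the sets $S$ that support a trap with $\psi(o)=\psi_*$. For the second inequality, let each vertex of a support $S$ send unit mass to each vertex at which some trap supported on $S$ is maximal, and use mass transport again.

\paragraph{Step 3: a summable family of weights.}
Choose $\eta>0$ such that $\psi_*/\eta$ is an integer and $4\eta\psi_*K\le\epsilon/2$. A \emph{configuration} consists of
\begin{itemize}
\item a finite connected set $S\ni o$;
\item labels $\ell(v)\in\{0,\eta,\dots,\psi_*-\eta\}$ for $v\in S$;
\item $k$ paths from $o$ with different first edges, called \emph{spines}, each of which stays in $S$ until its last edge, which lies in $\partial S$.
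\end{itemize}
Let $S'$ be the set of spine vertices in $S\setminus\{o\}$. Let $\chi$ be $|\partial S|$ plus the number of edges in $S$ whose ends have different labels. For $y\in(0,1)$, the weight of the configuration is
\[
y^\chi\exp\Big(\sum_{v\in S}\ell(v)^2+(1-\epsilon)\sum_{v\in S'}V(\ell(v))\Big).
\]
We claim that, for small $y$, the total weight of all configurations has finite expectation. It suffices to show this without conditioning.

Put $z_\ell=e^{\ell^2}<z_*$. Since $g(z_\ell)<1$, we can take $s_\ell<1$ slightly larger than $s(z_\ell)$ so that
\[
z_\ell f(s_\ell)<s_\ell,\qquad z_\ell e^{(1-\epsilon)V(\ell)}f'(s_\ell)<1.
\]
Consider an edge leading away from a vertex with label $\ell$. Let $H_\ell^{(n)}$ be the expected total weight of the ways to continue a configuration along this edge with fewer than $n$ further generations, when no spine uses the edge. Define $W_\ell^{(n)}$ in the same way for an edge on a spine. Both vanish for $n=0$. The edge is either a boundary edge or leads to a vertex of $S$ with some label $\ell'$. Therefore
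\begin{align*}
H_\ell^{(n+1)}&\le y+\sum_{\ell'}y^{\mathbf1\{\ell'\ne\ell\}}z_{\ell'}f(H_{\ell'}^{(n)}),\\
W_\ell^{(n+1)}&\le y+\sum_{\ell'}y^{\mathbf1\{\ell'\ne\ell\}}z_{\ell'}e^{(1-\epsilon)V(\ell')}f'(H_{\ell'}^{(n)})W_{\ell'}^{(n)}.
\end{align*}
For small $y$, induction gives $H_\ell^{(n)}\le s_\ell$ and $W_\ell^{(n)}\le1$. The expected total weight is then at most $\sum_\ell z_\ell\,\mathbb E[d_o^ks_\ell^{d_o-k}]<\infty$.

In (SW), take maxima over the two types of edge and choose $s_\ell\le1/2$. The offspring generating function is $f(s)$ after a path edge and $sf(s)$ after a shortcut. On $[0,1/2]$ we have $sf\le f$ and $(sf)'\le2sf'\le f'$, so the same induction applies.

\paragraph{Step 4: traps have large weight.}
Let $\psi$ be a trap with $\psi(o)=\psi_*$. Spines exist because $\T$ is infinite and, when $k=2$, has no leaves. Fix any choice of them.

For $u\in(0,1)$ put $\ell(v)=\eta\max(0,\lfloor\psi(v)/\eta-u\rfloor)$, so that $\psi-2\eta\le\ell\le\psi$. For uniform $u$, the expected number of label changes is at most $\eta^{-1}\sqrt{|S|\Dir(\psi)}$. By \eqref{eq:trap} we can therefore choose $u$ with $\chi\le C\theta\Sigma$.

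Charging each edge to its end farther from $o$ and using \eqref{eq:cs}, we get $\|\psi\|^2\le2\sum_v\psi(v)^2+C\theta\|\psi\|^2$. Hence
\[
\sum_{v\in S}\ell(v)^2\ge\sum_v\psi(v)^2-4\eta\psi_*|S|\ge(1-\epsilon/2-C\theta)\Sigma.
\]
Since $|\partial S|\ge1$, we have $\Sigma\ge1/(K\theta)$, so $\log|S|=o(\Sigma)$ as $\theta\to0$. For small $\theta$, the weight is thus at least
\[
|S|\exp\Big((1-\epsilon)\Big[\Sigma+\sum_{v\in S'}V(\psi(v))\Big]\Big),
\]
where we used that $V$ is decreasing. If a spine steps from $v'$ to $v$ and $\psi(v)<\psi(v')$, then
\[
\theta^{-2}(\psi(v')-\psi(v))^2+V(\psi(v))\ge\frac2\theta\int_{\psi(v)}^{\psi(v')}\sqrt V.
\]
The spines are edge-disjoint, and the descending steps of each one cover $[0,\psi_*]$. Summing gives
\[
\theta^{-2}\Dir(\psi)+\sum_{v\in S'}V(\psi(v))\ge\alpha/\theta-kV(0).
\]
By \eqref{eq:trap}, the weight is at least $c_0|S|e^{(1-2\epsilon)\alpha/\theta}$. Different sets $S$ give different configurations, so Step 3 and \eqref{eq:count} yield $\mu([0,\theta^2/2])\le Ce^{-(1-2\epsilon)\alpha/\theta}$. Since $1-\cos\theta\le\theta^2/2$ and $\epsilon$ is arbitrary, the theorem follows. \qed

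\section{Mass of short intervals: proof of Theorem~\ref{th:mass}}\label{app:mass}

We first reduce the problem to the probability of a resonance in a real recursion. We then produce resonances by prescribing a small number of vertices of the tree.

\subsection{A real recursion}

For $v\ne o$, restrict $L$ to $v$ and its descendants. Let $\mu_v$ be the spectral measure of this restriction at $v$, divided by $d_v$. For $\operatorname{Im}\lambda>0$ put
\[
X_v=\int\frac{\mu_v(ds)}{s-\lambda},\qquad R_v=\frac1{1-X_v},\qquad Y=\int\frac{\mu_\T(ds)}{s-\lambda}.
\]
The Schur complement formula gives, with sums over the children $w$ of the vertex concerned,
\begin{align}
X_v&=\frac1{d_vE-\sum_wX_w},& Y&=\frac{d_o}{d_oE-\sum_wX_w},\label{eq:X}\\
R_v&=1+\frac1{\sum_wR_w^{-1}-d_v\lambda},& Y&=\frac{d_o}{\sum_wR_w^{-1}-d_o\lambda}.\label{eq:R}
\end{align}
These functions and their denominators map the upper half-plane into a half-plane. So for almost every real $\lambda$, they almost surely have finite nonzero boundary values. We consider only such $\lambda$.

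Replace a boundary value $\zeta$ by the real random variable $\operatorname{Re}\zeta+\xi\operatorname{Im}\zeta$, where $\xi$ is an independent standard Cauchy variable. This device is familiar from the Anderson model on trees \cite{miller}. A real M\"obius map sends the law with parameter $\zeta$ to the law whose parameter is the image of $\zeta$. Parameters in the same closed half-plane add when independent variables are added. Hence \eqref{eq:X} and \eqref{eq:R} hold in law for the randomized variables, given the tree. From now on $X$, $R$ and $Y$ denote these real variables.

If $Y'(\lambda)$ is the randomized Stieltjes transform of a finite measure $\mu'$, then
\begin{equation}\label{eq:weak}
\int_{\mathbb R}\mathbb P(|Y'(\lambda)|\ge a)\,d\lambda\le C\mu'(\mathbb R)/a\qquad(a>0).
\end{equation}
For the real part, this is the weak type inequality for the Hilbert transform of a measure \cite{loomis}. For the imaginary part, use $\mathbb P(|\xi|\ge u)\le1/u$ and the fact that its integral is at most $\pi\mu'(\mathbb R)$.

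Define the resonance probability $\Pi(\lambda,\delta)=\mathbb P(|Y(\lambda)|\ge3/\delta,\ |\T|=\infty)$.

\begin{lemma}\label{lem:res}
For all real $\lambda$ and $\delta>0$,
\[
\mu([\lambda-2\delta,\lambda+2\delta])\ge\frac{c_0}{\delta}\int_{\lambda-\delta}^{\lambda+\delta}\Pi(\lambda',\delta)\,d\lambda'.
\]
\end{lemma}

\begin{proof}
The part of $\mu_\T$ outside $[\lambda-2\delta,\lambda+2\delta]$ contributes to $Y(\lambda')$ a real number of modulus at most $1/\delta$. Apply \eqref{eq:weak} to the remaining part with $a=2/\delta$, and average over infinite trees.
\end{proof}

A \emph{branch} $\B$ is the subtree beyond an edge at the root, which in (SW) is required to be a path edge. Let $\bar\nu$ be the law of $X$, or equivalently of $R$, at its top vertex. Let $\nu\le\bar\nu$ be the restriction of this law to the event $|\B|=\infty$. The total mass of $\nu$ is positive and independent of $\lambda$. Each of the following patterns has positive probability, and the branches attached to it are independent copies of $\B$.

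\begin{itemize}
\item \emph{Root.} The root carries exactly $\kappa$ branches and nothing else.
\item \emph{Link.} The top of $\B$ carries exactly $\kappa-1$ branches and nothing else.
\item \emph{Fork.} $\B$ is a fixed finite tree carrying $j\ge2$ branches. In (CM) and (ER), take one vertex with $j$ children, where $p_j>0$. In (SW), take a vertex with one shortcut, whose other end has no further shortcut, so that $j=3$.
\end{itemize}

For a fork, \eqref{eq:X} reads
\begin{equation}\label{eq:forkX}
X=\frac1{a-X_1},\qquad a=(j+1)E-\sum_{i=2}^jX_i\quad\text{or}\quad a=3E-\frac1{3E-X_2-X_3},
\end{equation}
respectively. By \eqref{eq:R}, we also have $1/R=\Psi(1/R_1,\dots,1/R_j,\lambda)$, where $\Psi$ is analytic near the origin and
\begin{equation}\label{eq:forkR}
\Psi(u_1,\dots,u_j,\lambda)=\sum_iu_i+O\Big(\sum_iu_i^2+|\lambda|\Big).
\end{equation}
Finally, the substitution $x=\sin\varphi/\sin(\varphi+\vartheta)$ conjugates the map $x\mapsto1/(2\cos\vartheta-x)$ of the projective line to the rotation $\varphi\mapsto\varphi+\vartheta$ of $\mathbb R/\pi\mathbb Z$.

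\subsection{The interior of the spectrum}

\begin{proof}[Proof of Theorem~\ref{th:mass}(i)]
Fix $\lambda_0=1-\rho\cos\vartheta$ with $\vartheta/\pi$ irrational. We claim that for every nonempty open interval $J$, the mass $\nu(X\in J)$ is bounded below for $\lambda$ near $\lambda_0$.

Otherwise, along some sequence $\lambda\to\lambda_0$, the measures $\nu$ converge weakly on the projective line to a nonzero measure $\nu_*$ with $\nu_*(J)=0$. Let $x$ be in the support of $\nu_*$. Take a link whose branches all have values close to $x$; if $x=\infty$, take these values of the same sign. By \eqref{eq:X}, the point $1/(\kappa(1-\lambda_0)-(\kappa-1)x)$ also lies in the support. After rescaling by $\sqrt{\kappa-1}$, this map is conjugate to the irrational rotation by $\vartheta$. So $\nu_*$ has full support, a contradiction. By \eqref{eq:forkX}, the claim also holds for the variable $a$ of a fork whose branches $2,\dots,j$ are infinite.

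Let $\iota(r)$ be the infimum of $\nu(X\in I)$ over intervals $I\subset[\frac14,\frac12]$ of length at least $r$. Applying the claim to finitely many intervals gives $\iota(1/128)\ge c_0$ near $\lambda_0$. Now let $|I|=r\le1/128$. The interval $1/I$ has length between $4r$ and $16r$. Hence $a-1/I\subset[\frac14,\frac12]$ for all $a$ in a subinterval of $[2,5]$ of length $1/8$. Such values of $a$ have probability at least $c_0$, again by finitely many applications of the claim. So \eqref{eq:forkX} gives $\iota(r)\ge c_0\iota(4r)$, and therefore $\iota(r)\ge c_0r^C$.

At a root with $\kappa$ branches, $\kappa E-X_2-\dots-X_\kappa$ lies in $[0.3,0.4]$ with probability at least $c_0$. If $X_1$ is within $\delta/3$ of this number, then $|Y|\ge3/\delta$. Thus $\Pi(\lambda,\delta)\ge c_0\delta^C$ for small $\delta$ and $\lambda$ near $\lambda_0$. Lemma~\ref{lem:res} completes the proof.
\end{proof}

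\subsection{The edge of the spectrum}

Now let $k\le2$, let $\lambda=1-\cos\theta$ with $\theta$ small, and put $N=\theta^{-1/10}$. A link has probability $p_1\in(0,1)$ and acts on $R$ by
\[
\Phi(R)=1+\frac R{1-2\lambda R}.
\]
For $|R|\le N^5$ we have $\Phi(R)=R+1+O(N^{-10})$ and $\Phi'(R)=1+O(N^{-15})$.

Viewing $\nu$ as a law of $R$, we have $\nu(I)\ge p_1\nu(\Phi^{-1}I)$. Consequently, if every point of a set $J$ visits $I$ within $m$ iterations of $\Phi$, then
\begin{equation}\label{eq:move}
\nu(R\in I)\ge(1-p_1)p_1^m\,\nu(R\in J).
\end{equation}
The same holds for $\bar\nu$. Define
\[
\beta=\nu(0\le R\le N),\qquad\beta^-=\bar\nu(|R+N^3|\le1).
\]
The map $\Phi$ is conjugate to the rotation by $\theta$. An interval of length two in $[-N^5,N^5]$ contains an arc $[R,\Phi(R)]$, so every orbit visits it within $\pi/\theta+1$ steps. Hence
\begin{equation}\label{eq:crude}
\beta,\ \beta^-\ge c_0\,p_1^{\pi/\theta}.
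\end{equation}

The next lemma turns a value of $R$ known only up to a constant into a resonance of any precision.

\begin{lemma}\label{lem:tune}
For small $\theta$ and $0<\delta\le\theta$, we have $\Pi(\lambda,\delta)\ge\beta^-\big(\beta e^{-N^3}\big)^{C\log\delta/\log\theta}$.
\end{lemma}

\begin{proof}
Put $W=[N^3/2,2N^3]$. Let $\iota(r)$ be the infimum of $\nu(R\in I)$ over intervals $I\subset W$ of length at least $r$. By \eqref{eq:move}, every interval of length two in $[N,2N^3]$ has mass at least $\beta e^{-CN^3}$. In particular $\iota(2)\ge\beta e^{-CN^3}$.

Let $I\subset W$ have length $r\le2$. Pulling it back through $O(N^3)$ links gives an interval $I'$ of length between $r/2$ and $2r$, located at $N^2-N+O(1)$. Moreover $\nu(R\in I)\ge e^{-CN^3}\nu(R\in I')$.

Take a fork whose branches $2,\dots,j$ are infinite and have $R_i\in[(j-1)N^2,(j-1)N^2+2]$. This has probability at least $c_0(\beta e^{-CN^3})^{j-1}$. By \eqref{eq:forkR}, uniformly in $R_1\in W$,
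\[
\frac1R=\frac1{N^2}+\frac1{R_1}+O(N^{-4}),\qquad R=N^2-\frac{N^4}{R_1}+O(1),\qquad0<\frac{\partial R}{\partial R_1}\le\frac5{N^2}.
\]
As $R_1$ runs over $W$, the value $R$ runs from $N^2-2N+O(1)$ to $N^2-N/2+O(1)$, and so covers $I'$. The values $R_1\in W$ with $R\in I'$ thus form an interval of length at least $N^2r/10\ge Nr$. We conclude that
\[
\iota(r)\ge(\beta e^{-N^3})^C\,\iota(Nr)\qquad(r\le2).
\]
Iteration gives $\iota(\delta)\ge(\beta e^{-N^3})^{C\log\delta/\log\theta}$.

Finally, take a root with two branches and $|R_2+N^3|\le1$. The denominator of $Y$ in \eqref{eq:R} vanishes at $R_1=(2\lambda-1/R_2)^{-1}=N^3+O(1)$. If $R_1$ is within $\delta$ of this point, then $|Y|\ge3/\delta$. So $\Pi(\lambda,\delta)\ge c_0\beta^-\iota(\delta)$.
\end{proof}

\begin{lemma}\label{lem:minus}
As $\theta\downarrow0$, we have $\beta^-\ge\exp(-(\alpha+o(1))/\theta)$.
\end{lemma}

\begin{proof}
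For $k=2$ this is \eqref{eq:crude}. Let $k=1$. Let $\mathcal A$ be the event that $\B$ is finite, has degrees at most $N$, and the restriction of $L$ to $\B$ has an eigenvalue below $\lambda$. We show that $\beta^-\ge e^{-o(1/\theta)}\mathbb P(\mathcal A)$, and then estimate $\mathbb P(\mathcal A)$.

\emph{From $\mathcal A$ to $\beta^-$.} On a finite branch the boundary values are real. The numbers $1/X_v$ are the pivots of $ED-A$ in Gaussian elimination from the leaves, so on $\mathcal A$ one of them is negative. Put $u_v=X_v-1=-1/R_v$. Then
\[
u_v=\frac{y_v}{1-y_v},\qquad y_v=d_v\lambda+\sum_wu_w.
\]
Choose a deepest vertex $v$ with $u_v\notin[0,1/(2N^3)]$. Its children have values in this interval, and so $y_v>1/(2N^3+1)$. Since $d_v\le N$ and $\lambda\le N^{-20}$, some child has $u_w\ge1/(3N^4)$. For this child, $R_w\in J:=[-3N^4,-2N^3]$.

The extinction probability of $\B$ is $s(1)$. On the event that $\B$ is finite, the expected number of vertices at depth $i$ with $R_w\in J$ is therefore at most $g(1)^i\,\bar\nu(R\in J)$. Summing over $i$ gives $\mathbb P(\mathcal A)\le C\bar\nu(R\in J)$. By \eqref{eq:move}, $\beta^-\ge e^{-CN^4}\mathbb P(\mathcal A)$, and $N^4=o(1/\theta)$.

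\emph{The probability of $\mathcal A$.} A \emph{bead} is a vertex with ordered child positions, one of which is left open while the others carry finite trees. Its weight is the product of the offspring probabilities of its vertices. Let $M$ denote its number of vertices; their degrees sum to $2M$. Since $s(z)=\mathbb E[z^{|\B|};|\B|<\infty]$, the sum over beads of weight times $z^M$ is $g(z)$. Dividing by $g(z)$ defines the \emph{$z$-tilted} law of a bead. Under it, $M$ has mean $zg'(z)/g(z)$, and it has uniform exponential tails when $z$ is bounded away from $z_*$.

Fix $\epsilon>0$. Solve $\psi'=\sqrt{V(\psi)}$ with $\psi(0)=0$, up to the time $\tau$ at which $\psi=\psi_*-\eta$, where $\eta>0$ is small. Then $\psi''=V'(\psi)/2=-\overline M\psi$, where $\overline M$ is the tilted mean at $z=e^{\psi^2}$. Put
\[
I_1=\int_0^\tau\psi'^2=\int_0^\tau V(\psi)=\int_0^{\psi_*-\eta}\sqrt V,\qquad
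I_2=\int_0^\tau\overline M\psi^2=I_1-\psi(\tau)\psi'(\tau).
\]
Both are at most $\alpha/2$, and both tend to $\alpha/2$ as $\eta\to0$ because $V(\psi_*)=0$. Fix $\eta$ with $(1-\epsilon)^2I_1<I_2$.

Put $x=(1-\epsilon)\theta$ and $\psi_i=\psi(ix)$ for $1\le i\le\tau/x$. Sample independent beads, the $i$th with tilt $e^{\psi_i^2}$. Attach each to the open position of the previous one, and close the last with a leaf. By Chebyshev's inequality and the exponential tails, with probability tending to one the resulting tree has $O(1/x)$ vertices, has degrees at most $N$, and satisfies $\sum_iM_i\psi_i^2=(I_2+o(1))/x$.

Take the test function equal to $\psi_i$ on bead $i$, to its last value on the closing leaf, and to zero outside the branch. Its energy $\Dir$ is $(I_1+o(1))x$ and its squared norm is $(2I_2+o(1))/x$. The quotient is less than $1-\cos\theta$ for small $\theta$, so the tree belongs to $\mathcal A$.

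The original probability of such a tree is the tilted probability of its beads times $p_0\exp(-\sum_i[M_i\psi_i^2+V(\psi_i)])$. Each tree arises $O(1/x)$ times, since the closing leaf determines the beads. Therefore
\[
\mathbb P(\mathcal A)\ge\exp\Big(-\frac{I_1+I_2+o(1)}x\Big)\ge\exp\Big(-\frac{\alpha+o(1)}{(1-\epsilon)\theta}\Big).
\]
Letting $\epsilon\to0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:plus}
Fix $\gamma>0$. For large $t$ and $\gamma t^{-1/2}\le\theta\le t^{-1/4}$, the average of $\beta(\lambda')$ over $|\lambda'-\lambda|\le t^{-5}$ is at least $c_0$.
\end{lemma}

\begin{proof}
Let $v$ be the top of $\B$. The number $\int s^{-1}\mu_v(ds)$ is the probability that simple random walk from $v$ ever reaches the parent of $v$. Theorem~\ref{th:tail} gives $\int s^{-1}\mu(ds)<\infty$, so an infinite $\T$ is almost surely transient. Applying this at a root with two branches, we find $\epsilon>0$ such that $\int s^{-1}\mu_v(ds)\le1-3\epsilon$ with positive probability. On this event $\B$ is infinite.

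At a root with two branches, the return probability at time $2m+2$ is at least $\frac12\int(1-s)^{2m}\mu_v(ds)$. Taking $m=\lceil t^{1/4}\rceil$, we get
\[
\mathbb E\big[\mu_v([0,t^{-1/4}]);\,|\B|=\infty\big]\le C\int(1-s)^{2m+2}\mu(ds)=O(t^{-6}).
\]
The last bound holds because, by Theorem~\ref{th:tail} and symmetry, the integral decays faster than any power of $m$.

By \eqref{eq:weak}, the part of $\mu_v$ in $[0,t^{-1/4}]$ contributes more than $\epsilon$ to $X(\lambda')$, on an infinite branch, with probability $O(1/t)$ on average over $\lambda'$. Since $\lambda'\le t^{-1/2}$, the remaining part contributes at most $(1+o(1))\int s^{-1}\mu_v(ds)$. So, with average probability at least $c_0$, the branch is infinite and $X\le1-\epsilon$. In that case $0<R\le1/\epsilon\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mass}(ii)]
Take $\delta=t^{-5}$ and combine Lemmas~\ref{lem:res} and~\ref{lem:tune}. On the interval of integration, $1/\theta$ varies by $o(1)$.

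If $t^{-1/4}\le\theta\le\theta_0$, then \eqref{eq:crude} gives the lower bound $\exp(-Ct^{1/4}\log t)=e^{-o(\sqrt t)}$.

If $\gamma t^{-1/2}\le\theta\le t^{-1/4}$, the exponent $C\log\delta/\log\theta$ is bounded and $N^3=o(\sqrt t)$. Lemma~\ref{lem:minus}, Lemma~\ref{lem:plus} and Jensen's inequality give the lower bound $\exp(-\alpha/\theta-o(\sqrt t))$.
\end{proof}

\section{Convergence rates}\label{app:rates}

We use two classical inequalities for polynomials of degree at most $t$ on an interval $J$ \cite{borwein}. Markov's inequality states that $\max_J|P'|\le2t^2|J|^{-1}\max_J|P|$. Remez's inequality implies that $\max_J|P|\le e^{C\sqrt\epsilon\,t}\sup_F|P|$ if $F\subset J$, $|F|\ge(1-\epsilon)|J|$ and $\epsilon\le1/2$. Passing from local mass to pointwise bounds in this way is standard in the theory of regular measures \cite{stahl}.

\begin{lemma}\label{lem:point}
Uniformly over real polynomials $P$ of degree at most $t$,
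\begin{align}
P(\lambda)^2&\le e^{o(t)}\,\Err(P)&&\text{for }|1-\lambda|\le\rho,\label{eq:bulk}\\
P(1-\cos\theta)^2&\le e^{\alpha/\theta+o(\sqrt t)}\,\Err(P)&&\text{for }\gamma t^{-1/2}\le\theta\le\theta_0,\label{eq:edge}
\end{align}
where \eqref{eq:edge} assumes $k\le2$ and a fixed $\gamma>0$.
\end{lemma}

\begin{proof}
By Markov's inequality, $|P|\ge\frac12\max_J|P|$ on a subinterval of $J$ of length $|J|/(4t^2)$.

For \eqref{eq:bulk}, cover all but a fraction $\epsilon$ of $[1-\rho,1+\rho]$ by finitely many closed intervals on which Theorem~\ref{th:mass}(i) holds. On their union $P^2\le Ct^C\Err(P)$. Apply Remez's inequality and let $\epsilon\to0$.

For \eqref{eq:edge}, take an interval $J\ni1-\cos\theta$ of length $t^{-2}$ inside the stated range. On it $1/\theta$ varies by $o(1)$. The subinterval above has length $t^{-4}/4\ge4t^{-5}$, so Theorem~\ref{th:mass}(ii) applies.
\end{proof}

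\subsection{Convergence rate of the optimal method}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
\emph{Upper bound.} Let $b=\alpha/\pi$ and $\epsilon\in(0,1)$. Interpolating between the two bounds of Lemma~\ref{lem:poll} gives
\[
\Lambda_t(\cos\theta)^2\le Ct^4\Lambda_t(1)^{2\epsilon}e^{(1-\epsilon)\alpha|\cot\theta|}.
\]
The last factor is $\mu$-integrable by Theorem~\ref{th:tail} and symmetry. So $\Err(Q_t)\le C_\epsilon t^4\Lambda_t(1)^{-2(1-\epsilon)}$. Since $\epsilon$ is arbitrary, $\Err(Q_t)\le\exp(-(4-o(1))\sqrt{\alpha t/\pi})$.

\emph{Lower bound.} We use the potential-theoretic argument for exponential weights; compare \cite{levin}. Let $P$ be a residual polynomial of degree at most $t$. Put $a=\sqrt{\alpha/(\pi t)}$ and $s=\sin(a/2)$. The variable $u=2/\lambda$ maps the range $a\le\theta\le\pi$ onto $[1,s^{-2}]$. Let $\omega$ be the arcsine law on this interval, that is, the law of $1+(s^{-2}-1)\cos^2\varphi$ for $\varphi$ uniform on $[0,\pi/2]$. Its logarithmic potential satisfies
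\[
\int\log|u-\zeta|\,d\omega\ge\log\frac{s^{-2}-1}4\quad(\zeta\in\mathbb C),\qquad
\int\log u\,d\omega=\log\frac{(1+s^{-1})^2}4.
\]
The polynomial $u^tP(2/u)$ is monic of degree $t$. Therefore
\[
\int\log P(2/u)^2\,d\omega\ge2t\log\frac{1-s}{1+s}=-(2+o(1))ta.
\]
We bound the same integral from above by \eqref{eq:edge} where $\theta\le\theta_0$, and by \eqref{eq:bulk}, with $\rho=1$, elsewhere. The set $\{\theta>\theta_0\}$ has $\omega$-measure $O(a)$, so the loss $o(t)$ there contributes only $o(\sqrt t)$. Also $1/\theta\le\sqrt u/2\le(1+s^{-1}\cos\varphi)/2$, which has mean $(2+o(1))/(\pi a)$. Hence
\[
\log\Err(P)\ge-2ta-\frac{2\alpha}{\pi a}-o(\sqrt t)=-(4+o(1))\sqrt{\alpha t/\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Put $q=k-1$, so that $1/\rho=(q^{1/2}+q^{-1/2})/2$. The extremal property of Chebyshev polynomials and \eqref{eq:bulk} give, for every residual polynomial,
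\[
1=P(0)^2\le T_t(1/\rho)^2\max_{|1-\lambda|\le\rho}P(\lambda)^2\le q^te^{o(t)}\Err(P).
\]

For the upper bound, sum the inequality $2|\phi(v)\phi(w)|\le q^{-1/2}\phi(v)^2+q^{1/2}\phi(w)^2$ over all vertices $v$ and their children $w$. The coefficient of $\phi(v)^2$ is at most $(d_v-1+q)/\sqrt q$, which is at most $\rho d_v$ because $d_v\ge k$. Thus $\|I-L\|\le\rho$ on $\T$, and $\mu$ is supported on $[1-\rho,1+\rho]$. For the stated parameters, $\sigma=(1-\lambda)/\rho$ in \eqref{eq:hb}. Hence $\Err(P_t^{h,m})\le(t+1)^2q^{-t}$.
\end{proof}

\subsection{Convergence rate of the Heavy Ball method}

\begin{proof}[Proof of Theorem~\ref{th:hb}]
Write $P=P_t^{h,m}$, $m=e^{-2a}$ and $\tau=h/(1+m)$, so that $\sigma=(1-\tau\lambda)\cosh a$. Put $a_0=\sqrt{\alpha/t}$. For $|\sigma|\ge1$, the numbers $T_t(\sigma)$ and $U_t(\sigma)$ have the same sign and $|U_t|\ge|T_t|$. So
\begin{equation}\label{eq:hbout}
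\tfrac12\le|P|\,e^{ta-t\arccosh|\sigma|}\le t+1\qquad(|\sigma|\ge1).
\end{equation}
For $|\sigma|\le1$ we have $|P|\le(t+1)e^{-ta}$.

\emph{Upper bound.} Take $a=a_0$ and $\tau=1$. By symmetry it suffices to consider $\theta\le\pi/2$. If $\sigma\ge1$, then $\theta\le a_0$ and
\[
2t\arccosh\sigma=2t\sqrt{a_0^2-\theta^2}+o(\sqrt t)\le ta_0^2/\theta+o(\sqrt t)=\alpha/\theta+o(\sqrt t).
\]
Thus $P^2\le e^{-2ta_0+o(\sqrt t)}\min(e^{2ta_0},e^{\alpha/\theta})$ for all $\theta\le\pi/2$. Interpolating as in the proof of Theorem~\ref{th:main}(a) gives $\Err(P)\le e^{-(2-o(1))ta_0}$.

\emph{Lower bound.} We may assume $\Err(P)\le1$. If $\tau\ge1$, then \eqref{eq:hbout} gives $|P(2)|\ge\frac12(2\tau-1)^t$. So \eqref{eq:bulk} forces $\tau\le1+o(1)$.

Suppose $a\ge a_0$. Take $\theta=a_0/\sqrt2$ and $s=1-\tau(1-\cos\theta)<1$. Then $\arccosh(s\cosh a_0)\ge(1-o(1))a_0/\sqrt2$, and $a-\arccosh(s\cosh a)$ is decreasing for $a\ge a_0$. By \eqref{eq:hbout},
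\[
P(1-\cos\theta)^2\ge e^{-(2-\sqrt2+o(1))ta_0}.
\]
Since $\alpha/\theta=\sqrt2\,ta_0$, the bound \eqref{eq:edge} gives $\Err(P)\ge e^{-(2+o(1))ta_0}$.

Suppose $a<a_0$. Put $\lambda_2=1-\cos\theta_0$ and $\lambda_1=\lambda_2/25$. By \eqref{eq:edge}, it suffices to find a point of $[\lambda_1,\lambda_2]$ where $|P|\ge\frac12e^{-ta}$. If $\sigma(\lambda_1)\ge\cos(1/t)$, take $\lambda_1$. If $\sigma(\lambda_2)\le-1$, take $\lambda_2$. Otherwise $\sigma(\lambda_i)=\cos\varphi_i$ with $1/t<\varphi_1<\varphi_2<\pi$. Since $1-\sigma(\lambda_2)\ge25(1-\sigma(\lambda_1))$, we have $\varphi_2\ge5\varphi_1$. So $[\varphi_1,\varphi_2]$ contains a multiple of $\pi/t$. There $T_t=U_t=\pm1$ and $|P|=e^{-ta}$.
\end{proof}

\subsection{Lower bound for other gossip matrices}

\begin{proof}[Proof of Theorem~\ref{th:weights}]
The operator $L^w$ is bounded. Rescaling it does not change $\Err_t^w$, so assume $w(2,2)=1/2$. Let $c_v$ be twice the weight of the edge from $v$ to its parent. Define $R_v$ as $1/c_v$ plus half the diagonal resolvent entry at $v$ of the weighted Laplacian of the subtree of $v$, with the weights inherited from $\T$. This function maps the upper half-plane into itself, and the Schur complement formula gives
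\[
R_v=\frac1{c_v}+\frac1{\sum_uR_u^{-1}-2\lambda},\qquad Y=\frac2{\sum_uR_u^{-1}-2\lambda},
\]
with sums over children. The randomization and Lemma~\ref{lem:res} apply unchanged.

Let $\nu$ now be the law of $R$ for a branch whose parent has degree two, restricted to the event that the branch is infinite and its top has degree two. Use this measure to define both $\beta$ and $\beta^-$. A link then acts by the same map $\Phi$, and a root with two branches gives the same formula for $Y$.

In the fork, insert a vertex of degree two at the top and one above each of the $j$ branches. The enlarged fork has positive probability and deterministic edge weights. It satisfies \eqref{eq:forkR}, since $1/R_v=y/(1+y/c_v)$ with $y=\sum_uR_u^{-1}-2\lambda$. These three patterns are all that the proofs of \eqref{eq:move}, \eqref{eq:crude} and Lemma~\ref{lem:tune} use.

It follows that, for $t^{-1/2}\le\theta\le\theta_0$, the interval of radius $2t^{-5}$ around $1-\cos\theta$ has mass at least
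\[
\exp\Big(-\frac{C\log t}{\theta\log(1/\theta)}\Big)\ge e^{-C'\sqrt t}.
\]
As in Lemma~\ref{lem:point}, every residual polynomial of degree at most $t$ satisfies $P^2\le e^{C\sqrt t}\Err^w(P)$ on $J=[1-\cos t^{-1/2},\,1-\cos\theta_0]$. The extremal property of Chebyshev polynomials now gives
\[
1=P(0)^2\le T_t(1+C/t)^2\max_JP^2\le e^{C_w\sqrt t}\,\Err^w(P).\qedhere
\]
\end{proof}

\end{document}
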